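# The minimax cost of slice sampling within Gibbs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice sampling is often applied to one coordinate at a time, and each update spends density evaluations on finding the scale of its slice. Tuning the initial window as a function of the slice level leaves this cost unbounded over targets, even in two dimensions. This work determines the worst-case cost over targets whose full conditionals are unimodal and involve at most $D$ other coordinates. Consider a stationary chain with a cyclic or uniformly random scan, run long enough to absorb an explicit start-up term. The best exact implementation then uses $\frac12\log_2D+O(\log\log D)$ evaluations per update. The same formula holds for exact Gibbs sampling with log-concave full conditionals. The upper bound is attained without tuning and needs no assumption on smoothness, tails, conditioning or mixing; for tree-structured models it is an absolute constant. The lower bound holds for every exact algorithm, however it learns from its past. For at most twice the cost, a block of slice updates with a time-symmetric scan can be made reversible for every density, unimodal or not.

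## 1. Introduction

Coordinatewise Markov chain Monte Carlo underlies much general-purpose software for Bayesian inference. A full conditional with no standard form is usually updated from density evaluations alone, by slice sampling (Neal, 2003) or adaptive rejection sampling (Gilks and Wild, 1992). Both methods must first locate the scale of the conditional. In a hierarchical model this scale is set by the other coordinates. It can range over many orders of magnitude, and it changes while a coordinate waits for its next update.

Campbell (2026) characterized the cost of the standard slice-finding schemes on targets with contiguous slices, and showed how to tune their initial window as a function of the slice level. The present work addresses the question behind that analysis: over all algorithms, how few evaluations per update can be guaranteed on these targets?

Let $\pi$ be a density on $\mathbb R^d$, and write $(y,x_{-i})$ for $x$ with coordinate $i$ replaced by $y$. Define the slice and its width by
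$$
S_i(x,u)=\{y\in\mathbb R:\pi(y,x_{-i})\ge u\},\qquad \lambda_i(x,u)=\operatorname{Leb}S_i(x,u).
$$
Given a *scan* $i_1,i_2,\dots$, the *slice sampler* obtains $x_t$ from $x_{t-1}$ by drawing
$$
u_t\sim\operatorname{Unif}(0,\pi(x_{t-1})),\qquad y_t\sim\operatorname{Unif}S_{i_t}(x_{t-1},u_t),
$$
and placing $y_t$ in coordinate $i_t$. The *Gibbs sampler* draws $y_t$ from the full conditional instead. The two standard scans are the *sweep* $1,\dots,d,1,\dots$ and the *random scan*, in which the $i_t$ are independent and uniform.

The main result, Corollary 3.6, concerns targets with contiguous slices in which each coordinate interacts with at most $D$ others. Suppose the chain starts at stationarity and runs for $T\ge d^2$ updates of a standard scan. Suppose also that a start-up term, doubly logarithmic in the slice widths, is at most $T$. Then the minimax number of evaluations per update is
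$$
\tfrac12\log_2D+O(\log\log D).
$$
The same holds for the Gibbs sampler when the full conditionals are log-concave. Joint log-concavity is not assumed. In contrast, no choice of level-dependent windows keeps the cost of the standard schemes bounded, even over product targets in two dimensions (Proposition 3.7).

The upper bound (Theorem 3.4) comes from the fact that contiguity alone limits how quickly a slice width can change. Updating one coordinate moves the log-width of another by $O(1)$. These changes accumulate diffusively for every scan order, so $D$ of them add up to $O(\sqrt D)$. A binary search from the previous width therefore takes about $\log_2\sqrt D$ evaluations.

The lower bound (Theorem 3.5) must rule out algorithms that learn the target, or that use one coordinate's width to predict another's. It constructs targets on which nearly every update reveals about $\frac12\log_2D$ new bits throughout the run. Finally, Theorem 4.1 shows how to keep the correct invariant distribution when contiguity cannot be assumed.

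All proofs are in the appendices.

**Related Work.** Doubling and shrinkage are due to Neal (2003). He observed that past iterations may be used to set the window when slices are contiguous, as they may in adaptive rejection sampling, and that doing so is invalid in general. Exact costs for a given window were derived by Yallup, Kroupa and Handley (2026) for stepping out, and by Campbell (2026) for stepping out and cached doubling. Locally adaptive step size methods restart from a reference scale at each iteration, with a cost logarithmic in the mismatch (Biron-Lattes et al., 2024; Liu et al., 2025). The closest lower bound is that of Chewi et al. (2022), who showed that one draw from a univariate strongly log-concave target with condition number $\kappa$ and known mode takes $\Theta(\log\log\kappa)$ queries. That result corresponds to the start-up term here, and does not address the cost that persists along a chain. Mixing bounds, such as those of Ascolani, Lavenant and Zanella (2024), count updates and are complementary.

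Several tools are borrowed. The search is that of Bentley and Yao (1976). The forward and backward martingale decomposition goes back to Lyons and Zheng (1988), and its use here follows Naor et al. (2006); Gao (2015) gives a related inequality for products of projections. The rejection envelope is of the kind used by Devroye (1984) and Chewi et al. (2022), and the latter also count the bits in oracle answers. The check in Section 4 applies the idea of Neal's acceptance test to a whole trajectory.

## 2. Hybrid slice sampling with a carried scale

This section describes the sampler; pseudocode is in Appendix C. The sampler stores one integer *hint* for each coordinate, initially $0$.

Each iteration draws $u_t$ and an independent random dyadic grid $\mathcal G_t$ on $\mathbb R$. This is a nested family of lattices, where the lattice at *level* $k\in\mathbb Z$ has spacing $2^k$ and a uniform shift. It is the grid implicit in Neal's doubling, extended to negative levels, and it is generated only as needed. Let $J_k$ be the level-$k$ cell containing the current coordinate value.

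The sampler first looks for the smallest level $j$ at which the right endpoint of $J_j$ is outside the slice. It tests the hint $h$, and then runs an unbounded search upward or downward from $h$. Next it finds the first $k\ge j$ at which both endpoints of $J_k$ are outside the slice, and stores $k$ as the new hint. Shrinkage from $J_k$ gives the next state. For the Gibbs sampler, shrinkage is replaced by a rejection step initialized at scale $2^k$.

The unbounded search finds the least $m\ge1$ that passes a monotone test. It tries $m=2^{2^a-1}-1$ for $a=1,2,\dots$ until one passes, bisects for the number of binary digits of $m$, and then bisects for $m$. This takes at most $1+\varphi(m)$ tests, where
$$
\varphi(m)=\log_2m+2\log_2(1+\log_2m),\qquad m\ge1.
$$
The function $\varphi$ is increasing and concave, and $\varphi(mm')\le\varphi(m)+\varphi(m')$.

## 3. Analysis

This section bounds the number $Q_T$ of density evaluations used in $T$ updates. Throughout, $C$ is an absolute constant whose value may change between occurrences.

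**Assumption 3.1.** The target $\pi$ is a finite-valued Borel probability density on $\mathbb R^d$, and $x_0\sim\pi$. The scan is chosen in advance, independently of $x_0$. For the slice sampler, every slice $S_i(x,u)$ is an interval. For the Gibbs sampler, every function $y\mapsto\pi(y,x_{-i})$ is log-concave, so that the slices are again intervals.

Fix a graph on $\{1,\dots,d\}$ such that $\pi$ is a product of nonnegative factors, each depending only on the coordinates in a clique. The complete graph always qualifies, and the sampler does not need to know the graph. The target has *degree at most $D$* if the graph can be chosen with maximum degree at most $D$. Define the mean degree along the scan and the start-up term by
$$
\bar D=\frac1T\sum_{t=1}^T\mathbb E\deg(i_t),\qquad
\sigma(\pi)=\sum_{i=1}^d\mathbb E\,\varphi\big(1+|\log_2\lambda_i(x,u)|\big).
$$
Here $(x,u)$ is *stationary*, meaning that $x\sim\pi$ and $u\sim\operatorname{Unif}(0,\pi(x))$.

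Write $\lambda_t=\lambda_{i_t}(x_{t-1},u_t)$, where for the Gibbs sampler $u_t$ is an auxiliary draw. Let $t^-$ and $t^+$ be the previous and next updates of coordinate $i_t$, when these exist.

### 3.1. Slice widths

A move along one coordinate is unlikely to shrink the slice of another by a large factor.

**Lemma 3.2.** Suppose all slices are intervals. Let $(x,u)$ be stationary, and obtain $x'$ by redrawing coordinate $j$ uniformly from $S_j(x,u)$. For $i\ne j$ and $s>0$,
$$
\mathbb P\big(\lambda_i(x',u)\le s\,\lambda_i(x,u)\big)\le2s.
$$

Adding up these changes would give a log-width change proportional to the number of intervening updates. The next result improves this to the square root.

**Proposition 3.3.** Suppose Assumption 3.1 holds, and fix the scan. Let $N_t$ be the number of updates of neighbours of $i_t$ between $t^-$ and $t$. For both samplers,
$$
\mathbb E\log^2(\lambda_t/\lambda_{t^-})\le C(1+N_t).
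$$

### 3.2. Upper bound

**Theorem 3.4.** Under Assumption 3.1, for either sampler, any scan and any $T$, the method of Section 2 generates $(x_0,\dots,x_T)$ with exactly the correct law, and
$$
\mathbb EQ_T\le T\Big\{\varphi\big(\sqrt{1+\bar D}\big)+C\Big\}+\sigma(\pi).
$$

Only the mean degree matters. A tree has mean degree below $2$, so under either standard scan with $T\ge d$, a tree-structured model has $\mathbb EQ_T\le CT+\sigma(\pi)$. This includes the funnel of Neal (2003), whose graph is a star and whose conditionals are log-concave, in any dimension and with any prior variance for the log-scale.

### 3.3. Lower bound

An *algorithm* receives $x_0$, the scan and an independent random seed. It may evaluate $\pi$ at arbitrary adaptively chosen points, use unlimited memory and computation, and withhold its output until the end. It is *exact* on a class of targets if, for each member and $x_0\sim\pi$, its output $(x_1,\dots,x_T)$ has the correct joint law with $x_0$ and the scan.

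**Theorem 3.5.** Let $3\le D<d$ and $T\ge d^2$, and use either standard scan. There is a finite family of uniform distributions on subsets of $[0,1)^d$, each with interval slices, degree at most $D$ and $\sigma(\pi)\le T$, with the following property. Every algorithm that is exact on the family satisfies
$$
\mathbb EQ_T\ge T\big(\tfrac12\log_2D-C\log\log D\big)
$$
for some member of the family.

The two samplers coincide on these targets, which are constructed in Appendix A. Most coordinates are arranged in small groups, and each group is confined to one box of its own random recursive partition. The remaining coordinates drive the common depth of these boxes along a random walk, which travels about $\sqrt D$ levels per sweep, up to logarithmic factors. The depth is easy to track. The shape of a box at a new depth is not, and the walk rarely brings a group back to a part of its partition that it has already seen.

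### 3.4. Summary and comparison with slice-adaptive tuning

Let $\mathcal F$ be the class of targets on $\mathbb R^d$ that satisfy Assumption 3.1, have degree at most $D$, and have $\sigma(\pi)\le T$. The last condition says that the start-up term is at most one evaluation per update. Theorems 3.4 and 3.5 immediately give the following.

**Corollary 3.6.** Let $3\le D<d$ and $T\ge d^2$. For either sampler and either standard scan,
$$
\left|\ \inf_{\text{algorithms exact on }\mathcal F}\ \sup_{\pi\in\mathcal F}\frac{\mathbb EQ_T}{T}-\frac12\log_2D\ \right|\le C\log\log D.
$$

Taking $D=d-1$ removes the structural assumption, and gives the cost $\frac12\log_2d+O(\log\log d)$.

For coordinatewise sampling, Campbell (2026) recommends a separate window function $w_i(u)$ for each coordinate. A single slice level, however, cannot determine two scales that vary independently.

**Proposition 3.7.** Let $\pi(y,z)\propto1/(yz)$ on $[1,e^H]^2$. For any window functions $w_1,w_2$, stepping out, cached doubling and lazy cached doubling each have stationary cost at least $H/C-C$ per update. The method of Section 2 has $\mathbb EQ_T\le CT+C\log H$ for $H\ge2$.

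## 4. Targets with noncontiguous slices

General-purpose software cannot assume that slices are intervals. When they are not, the search result can depend on the hint, and carrying hints can bias the chain. One check at the end of a block of updates removes this bias.

Run $T$ slice updates from hints equal to $0$, and record the levels $k_1,\dots,k_T$. For each $t$, repeat the search with the same slice and grid, but start from $x_t$ with hint $k_{t^+}$. Use hint $0$ if there is no later update of that coordinate in the block. Return $x_T$ if every repeated search gives $k_t$, and otherwise return $x_0$.

**Theorem 4.1.** Suppose the scan $(i_1,\dots,i_T)$ has the same law as its reversal, as holds for the random scan or for a sweep reversed with probability $1/2$.

1. For every finite-valued density $\pi$, the procedure halts almost surely from $\pi$-almost every state, and defines a $\pi$-reversible kernel.
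2. Under Assumption 3.1, the check passes almost surely, and the expected cost is at most twice the bound in Theorem 3.4.
3. For any $\pi$ and $x_0\sim\pi$, the rejection probability is at most the expected number of noncontiguous slices in $T$ updates of the stationary slice sampler.

On a general target only the returned state is guaranteed to have law $\pi$, and long blocks may be rejected often.

## 5. Conclusion

This paper identified the minimax evaluation cost of coordinatewise slice sampling with unimodal conditionals, and of Gibbs sampling with log-concave conditionals. After start-up, the cost is governed by the number of coordinates that interact. It does not depend on the range of scales in the target, and remembering one integer per coordinate is optimal to first order.

The results have several limitations. The cost bounds assume a stationary start. The constants have not been optimized or studied by simulation, and the schemes of Campbell (2026) are likely cheaper when the slice level does determine the scale. The lower bound is informative only for very large $D$, and its targets are discontinuous and depend on $T$. It remains open whether the $\log\log D$ term can be replaced by a constant, and whether the factor $2$ in Theorem 4.1 can be removed.

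## Appendix A: Hard targets

This appendix constructs a random target on a block of $b\le T$ coordinates. Set
$$
r=\lceil\log_2b\rceil,\qquad n=\lfloor b/(r+2)\rfloor,\qquad B=\lfloor\sqrt n/r^6\rfloor,\qquad L=T^2.
$$
Assume that $b$ exceeds a large absolute constant, so that in particular $B\ge r^3$. In sweep order, the coordinates form $n$ *units* $(y_g,c_g,c'_g)\in[0,1)^r\times[0,1)\times[0,1)$, followed by fewer than $r+2$ spare coordinates in $[0,1)$.

**Partitions.** For each unit $g$, independently, partition $[0,1)^r$ by repeated halving, so that there are $2^p$ dyadic boxes at depth $p$. A box whose depth is a multiple of $B$ is a *root*. Each root independently draws $\theta$ uniformly from the probability simplex on the $r$ axes, and then draws $B$ axes independently from $\theta$. The $m$th of these axes is used to halve all boxes that lie $m-1$ generations below the root.

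By the Dirichlet integral, the vector of counts of the first $m$ axes is uniform on its $\binom{m+r-1}{r-1}$ possible values. Consequently, a single count takes any given value with probability at most $(r-1)/(m+r-1)$.

**The target.** The *address* $z_g(y)\in\{0,1\}^L$ records whether $y$ lies in the lower or upper half at each of the first $L$ splits. For a scalar $c$, let $z(c)$ be its first $L$ binary digits. Let $v(\cdot)\in\{0,\dots,L\}$ count leading zeros, and let $\oplus$ denote bitwise addition modulo $2$. Draw an independent uniform $\mu\in\{0,1\}^L$, and define
$$
p(x)=L-v\Big(\bigoplus_gz(c'_g)\Big),\qquad
q(x)=v\Big(\mu\oplus\bigoplus_g\big(z_g(y_g)\oplus z(c_g)\big)\Big).
$$
The target is uniform on $K=\{x\in[0,1)^b:p(x)\le q(x)\}$. It is determined by the finite-valued parameter $\Theta$ consisting of $\mu$ and the partitions to depth $L$. Note that the function $p$ does not depend on $\Theta$.

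**Lemma A.1.** The following hold.

1. For $x\in K$, the section of $K$ in $y_g$ is the depth-$p(x)$ box containing $y_g$. The sections in $c_g$ and $c'_g$ are dyadic intervals of lengths $2^{-p(x)}$ and $2^{-(L-q(x))}$.
2. The volume of $K$ does not depend on $\Theta$. For $x$ uniform on $K$, each value of $p(x)$ has probability at most $2/L$.
3. If $x_0$ is uniform on $K$ given $\Theta$, then $x_0$ is independent of the partitions.

Let $R_g(x)$ be the root of depth $B\lfloor p(x)/B\rfloor$ containing $y_g$. A *visit* to unit $g$ consists of the $r$ consecutive updates of $y_g$ under the sweep, or of one update of a coordinate of $y_g$ under the random scan. A visit changes neither $p$ nor $R_g$. Call it *final* if no later visit to $g$ has the same root.

**Lemma A.2.** In a stationary run of at most $T$ updates under either standard scan, each visit is final with probability at least $1-C/r$.

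**Lemma A.3.** Consider a stationary run of $T'\le T$ updates, using the random scan or a whole number of sweeps. With information measured in bits,
$$
I(\Theta;x_1,\dots,x_{T'}\mid x_0,\text{scan})\ge T'\big(\tfrac12\log_2b-C\log\log b\big).
$$

## Appendix B: Proofs

A stationary pair $(x,u)$ is uniform under the graph of $\pi$. Hence, given $(u,x_{-i})$, coordinate $i$ is uniform on $S_i(x,u)$, and $0<\lambda_i(x,u)<\infty$ almost surely.

One fact about log-concave densities is used twice. Let $f$ be such a density on $\mathbb R$ with supremum $f^*$, and let $\ell(\tau)=\operatorname{Leb}\{f\ge f^*e^{-\tau}\}$ for $\tau>0$. Then $\ell$ is nonnegative, nondecreasing and concave. For a stationary level $u$, the variable $\tau=\log(f^*/u)$ has density $f^*\ell(\tau)e^{-\tau}$. Jensen's inequality, the bound $\ell(1)f^*/e\le1$ and concavity give
$$
f^*\ell(1)\ge1,\qquad f^*\ell(\tau)\le e\max(1,\tau).\tag{1}
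$$
In particular, each moment of $\tau$ and of $f^*\ell(\tau)$ is bounded uniformly in $f$.

**Proof of Lemma 3.2.** Condition on $(u,x_{-i})$, so that coordinate $i$, denoted $Y$, is uniform on $S=S_i(x,u)$. Let $z$ and $z'$ be the old and new values of coordinate $j$. For each $y\in S$, the interval $S_j((y,x_{-i}),u)$ contains $z$. Denote its endpoints by $\alpha(y)\le\beta(y)$.

Let $F_+$ be the fraction of $S$ on which $\beta\ge\beta(Y)$, and $F_-$ the fraction on which $\alpha\le\alpha(Y)$. The probability integral transform gives $\mathbb P(F_\pm\le s)\le s$.

Almost surely $\alpha(Y)<z'<\beta(Y)$. If $z'\ge z$, every $y\in S$ with $\beta(y)\ge\beta(Y)$ has $z'\in[z,\beta(y))$, and therefore $y\in S_i(x',u)$. The case $z'<z$ is symmetric. Thus $\lambda_i(x',u)\ge\min(F_+,F_-)\lambda_i(x,u)$, and a union bound finishes the proof. $\square$

**Proof of Proposition 3.3.** Put $i=i_t$. Order the points of each line in direction $i$ by decreasing density, breaking ties by position. Let $\psi(x)$ be the logarithm of the measure of the set of points preceding $x$ on its line. Every slice is an initial segment of this order, and the rank of a uniform point within it is uniform. So for stationary $(x,u)$,
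$$
\log\lambda_i(x,u)-\psi(x)\sim\operatorname{Exp}(1).\tag{2}
$$
On $\{\pi>0\}$, the function $\psi$ depends only on coordinate $i$ and its neighbours, since the other factors of $\pi$ do not affect the order.

*One update.* Let $x\to x'$ be a stationary slice update of coordinate $j$ at level $u$. The states $x,x'$ are exchangeable given $u$, so Lemma 3.2 gives
$$
\mathbb P\big(|\log\lambda_i(x',u)-\log\lambda_i(x,u)|\ge s\big)\le4e^{-s}.
$$
This is trivial when $j=i$. Together with (2), it yields $\mathbb E(\psi(x')-\psi(x))^4\le C$.

For a Gibbs update, condition on $x_{-j}$, and let $f$ be the conditional density. Let $y,y'$ be the old and new values, and draw $u$ uniformly below $\min(f(y),f(y'))$. On $\{u\le\min(f(y),f(y'))\}$, the density of $(y,u,y')$ is $\max(f(y),f(y'))\le f^*$. For a slice update, the density on the same set is $1/\ell(\tau)$. The likelihood ratio is thus at most $f^*\ell(\tau)$, whose second moment under the slice update is bounded by (1). Cauchy–Schwarz now shows that, for both samplers,
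$$
\mathbb E(\psi(x')-\psi(x))^2\le C.\tag{3}
$$

*Many updates.* Let $O_s$ consist of the coordinates held fixed in update $s$, together with $u_s$ for the slice sampler. Then $x_0,O_1,x_1,O_2,\dots$ is a Markov chain, and $x_{s-1},x_s$ are independent and identically distributed given $O_s$.

Let $\chi$ be $\psi$ truncated to $[-M,M]$. Set $m_s=\mathbb E[\chi(x_s)\mid O_s]$ and
$$
\zeta_s=\chi(x_s)-m_s,\qquad\zeta'_s=\chi(x_{s-1})-m_s.
$$
The $\zeta_s$ are martingale differences in forward time, and the $\zeta'_s$ are martingale differences in backward time. Each has second moment $\frac12\mathbb E(\chi(x_s)-\chi(x_{s-1}))^2$. Since $\chi(x_s)-\chi(x_{s-1})=\zeta_s-\zeta'_s$, orthogonality within each sequence gives
$$
\mathbb E\big(\chi(x_{t-1})-\chi(x_{t^--1})\big)^2\le2\sum_{s=t^-}^{t-1}\mathbb E\big(\chi(x_s)-\chi(x_{s-1})\big)^2.
$$
At most $1+N_t$ terms are nonzero, and each is bounded by (3). Let $M\to\infty$ using Fatou's lemma, and apply (2) at updates $t^-$ and $t$. $\square$

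**Proof of Theorem 3.4.** *The search.* On an interval slice, the test on right endpoints is monotone in the level. The search therefore finds the least level $j_t$ whose right endpoint is outside the slice. Almost surely, it then finds the least level $k_t$ whose cell contains the slice.

Put $\kappa_t=k_t-\log_2\lambda_t\ge0$. The level-$k$ lattice meets the slice with probability $\min(1,\lambda_t2^{-k})$, so $\mathbb P(\kappa_t>s)\le2^{1-s}$. By stationarity, the distance from the current point to the right end of the slice is $U_t\lambda_t$ with $U_t$ uniform on $(0,1)$. Since $2^{j_t}\ge U_t\lambda_t$,
$$
0\le k_t-j_t\le\kappa_t+\log_2(1/U_t).
$$
Hence $\kappa_t$ and $k_t-j_t$ have bounded means. With hint $h$, the search costs at most
$$
2+\varphi(1+|j_t-h|)+2(k_t-j_t+1).
$$

Fix the scan. If $t^-$ exists, then $h=k_{t^-}$, and
$$
|j_t-h|\le(k_t-j_t)+\kappa_t+\kappa_{t^-}+|\log_2(\lambda_t/\lambda_{t^-})|.
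$$
By Proposition 3.3 and the properties of $\varphi$, the expected search cost is at most $\varphi(\sqrt{1+N_t})+C$. At the first update of a coordinate, $h=0$, and the corresponding bound is $\mathbb E\varphi(1+|\log_2\lambda_t|)+C$. These first updates account for $\sigma(\pi)$; set $N_t=0$ for them.

Update $s$ is counted in at most one $N_t$ for each neighbour of $i_s$. So $\sum_tN_t\le\sum_s\deg(i_s)$. Jensen's inequality, applied over $t$ and then over the scan, gives the stated bound for the searches. It remains to show that the draws are exact and cost $O(1)$ on average.

*Shrinkage.* Realize the proposals as the successive arrivals in the current bracket of a unit-rate Poisson process on $J_{k_t}\times(0,\infty)$. The output is the first arrival in the slice, and is therefore uniform. An arrival at distance $z$ from the slice is evaluated exactly when it is the first in the interval of length $\lambda_t+z$ formed by the slice and the gap. The expected cost is thus at most
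$$
1+2\int_0^{2^{k_t}-\lambda_t}\frac{dz}{\lambda_t+z}=1+2\kappa_t\log2,
$$
in agreement with the exact formula of Campbell (2026).

*The Gibbs draw.* Let $f$ be the conditional density and $y$ the current value. Start with $\delta=2^{k_t}$. Evaluate $f$ along $y+\delta\mathbb Z$ in both directions until it falls below $f(y)/e$, and let $M$ be the largest value found. If fewer than three lattice points have value at least $M/e$, halve $\delta$ and repeat.

When this stops, shift and rescale so that the lattice is $\mathbb Z$ and $f(0)=M$. Let $-a_-<0<a_+$ be the nearest integers at which $f<M/e$. Then $a_-+a_+\ge4$.

We claim that $f\le eM$. Log-concavity gives $f\le M$ outside $(-1,1)$. Either $f(-1)\ge M/e$, or both $f(1)$ and $f(2)$ are at least $M/e$. Extrapolating $\log f$ linearly from $\{-1,0\}$ in the first case, or from $\{1,2\}$ in the second, proves the claim on $(0,1)$. The interval $(-1,0)$ is symmetric.

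Log-concavity also gives $f(\pm z)\le Me^{-z/a_\pm}$ for $z\ge a_\pm$. Using $eM$ on $[-a_-,a_+]$ and these tails outside gives an envelope of mass $(a_-+a_+)(e+e^{-1})M$. The mass of $f$ is at least $(a_-+a_+-2)M/e$. Rejection sampling therefore returns an exact draw in at most $2(e^2+1)$ expected trials.

To bound the cost of building the envelope, let $\tau$ correspond to $u_t$, so that $\lambda_t=\ell(\tau)$. By (1), a round costs at most $3+e(1+\tau)/(f^*\delta)$, and the procedure stops once $\delta\le1/(4f^*)$. Thus the last $\delta$ is at least $\min(\lambda_t,1/(8f^*))$, and there are at most $4+\kappa_t+\log_2^+(f^*\lambda_t)$ rounds. The total cost is at most
$$
3\big(4+\kappa_t+\log_2^+(f^*\lambda_t)\big)+2e(1+\tau)\Big(8+\frac1{f^*\lambda_t}\Big).
$$
Its mean is bounded, by (1) and the identity $\mathbb E[(1+\tau)/(f^*\lambda_t)]=\int_0^\infty(1+\tau)e^{-\tau}d\tau=2$. $\square$

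**Proof of Lemma A.1.** Changing $y_g$ or $c_g$ leaves $p$ fixed. The point stays in $K$ exactly when the first $p$ bits of the corresponding address are unchanged. Changing $c'_g$ leaves $q$ fixed, and the point stays in $K$ exactly when the first $L-q$ digits of $c'_g$ are unchanged. This proves part 1.

Under Lebesgue measure, $q$ and $L-p$ are independent. Each is at least $j$ with probability $2^{-j}$, for $0\le j\le L$. So $K\cap\{p=j\}$ has volume $2^{-L-1}$ for $j\ge1$, and volume $2^{-L}$ for $j=0$. This proves part 2.

Given the partitions, averaging over $\mu$ shows that $x_0$ has density $2^{-p(x)}/\operatorname{Leb}K$. This does not depend on the partitions, which proves part 3. $\square$

The proof of Lemma A.2 needs a random walk estimate. Below, $G$ and $G'$ are independent with $\mathbb P(G\ge j)=\mathbb P(G'\ge j)=2^{-j}$ for integers $j\ge0$.

**Lemma B.1.** Let $Z$ be a random walk from $0$ whose step is a sum of $\rho$ independent copies of $G-G'$, where $\rho\ge1$ is independent of these copies and $\mathbb E\rho^{-1/2}\le3/\sqrt n$. Put $M_j=-\min_{0\le l\le j}Z_l$. Then
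$$
\sum_{j\ge1}\mathbb E\Big[\mathbf 1\{|Z_j|<B\}\,2^{-(M_j-B)_+}\Big]\le C/r^2.
$$

*Proof.* Let $H$ be the first nonnegative value among $Z_1,Z_2,\dots$, and set $\varepsilon=\mathbb P(H\le3B)$. For a symmetric walk,
$$
\mathbb P(Z_1,\dots,Z_J<0)\le\binom{2J}{J}4^{-J}\le J^{-1/2}.
$$
For continuous steps the first relation is an equality, by Sparre Andersen's theorem (Feller, 1971, Chapter XII). The general case follows by adding vanishing symmetric noise. The local limit theorem bounds every atom of $Z_1$, and hence of each $Z_j$, by $C/\sqrt n$. Taking $J=r^4$ gives
$$
\varepsilon\le J^{-1/2}+CJB/\sqrt n\le C/r^2.
$$

Define $V(h)=\sum_{j\ge0}\mathbb P(Z_0,\dots,Z_j\ge0,\ Z_j\le h)$. Reversing the order of the steps shows that $V(h)$ is the expected number of weak ascending ladder epochs with height at most $h$. That is,
$$
V(h)=\sum_{s\ge0}\mathbb P(H_1+\dots+H_s\le h)
$$
for independent copies $H_l$ of $H$. The partial sums exceed $3aB$ once $a$ summands have exceeded $3B$. Hence $V(3aB)\le a/(1-\varepsilon)$ for integers $a\ge1$.

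Split the path at a time when its minimum is attained, and reverse the first part. Independence and symmetry give
$$
\sum_{j\ge0}\mathbb P(M_j\le h,\ Z_j+M_j\le h)\le V(h)^2.
$$
Apply this with $h=3B$ on $\{M_j\le2B\}$, subtracting the term $j=0$. Apply it with $h=3aB$ on $\{aB<M_j\le(a+1)B\}$ for each $a\ge2$. The sum in the lemma is then at most
$$
(1-\varepsilon)^{-2}-1+(1-\varepsilon)^{-2}\sum_{a\ge2}a^22^{-(a-1)B}\le C/r^2.\qquad\square
$$

**Proof of Lemma A.2.** Fix $\Theta$. Let $P_i$ be the update of coordinate $i$, which is an orthogonal projection on $L^2(K)$. Let $A_g$ update all coordinates of $y_g$ and then $c_g$, and let $A'_g$ update $c'_g$. The projections making up $A_g$ commute, because they average over different axes of the same product box. So $A_g$ is also a projection.

By Lemma A.1, $A_g$ replaces the address bits of $y_g$ and $c_g$ beyond position $p$ by fresh fair bits. Whatever the new $y_g$ is, the fresh digits of $c_g$ make $q=\min(L,p+G)$. Following this with $A'_g$ changes the depth by
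$$
p\mapsto\max\{0,\min(L,p+G)-G'\}.\tag{4}
$$
We may therefore realize the chain so that the successive pairs $(G,G')$, the fresh address bits of the $y_g$, and the initial state are all independent.

A truncation occurs within $t$ steps of (4) only if the initial depth is close to $0$ or $L$. The required distance is at most the largest $G$ plus the largest absolute partial sum of the $G-G'$, and this has mean at most $C\sqrt t$. By Lemma A.1, the probability of a truncation is at most $C\sqrt{t+1}/L$.

*The sweep.* Fix a visit to $g$, at depth $p_0$. Without truncation, the $j$th later visit has depth $p_0+Z_j$, where $Z$ is the walk of Lemma B.1 with $\rho=n$. Suppose that visit has the same root. Then $|Z_j|<B$, and the address of $y_g$ just after it agrees with the original address through position $B\lfloor p_0/B\rfloor$.

All positions beyond $p_0-M_j$ in this range have since been redrawn, and there are at least $(M_j-B)_+$ of them. Given the walk, they agree with probability at most $2^{-(M_j-B)_+}$. By Lemma B.1, the visit fails to be final with probability at most $C/r^2+C\sqrt T/L\le C/r$.

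*The random scan.* Here the depth process is more complicated, so we compare $P=b^{-1}\sum_iP_i$ with the reversible kernel
$$
\tilde P=\frac1n\sum_gA_gA'_gA_g.
$$
Fix $g$. Let $\gamma_t$ and $\tilde\gamma_t$ be the stationary probabilities that $R_g(x_t)=R_g(x_0)$ under $P$ and $\tilde P$.

Each step of $\tilde P$ moves the depth by (4). The times $t\ge1$ at which step $t+1$ selects $g$ have independent geometric gaps $\rho$ with mean $n$, and $\mathbb E\rho^{-1/2}\le3/\sqrt n$. The argument for the sweep applies at these times, since any additional redraws also produce fresh bits. So the expected number of these times at which the root equals $R_g(x_0)$, before any truncation, is at most $C/r^2$. Step $t+1$ selects $g$ with probability $1/n$, independently of the past. With $\eta=1/T$, it follows that
$$
\sum_{t\ge0}(1+\eta)^{-t}\tilde\gamma_t\le1+\frac{Cn}{r^2}+\frac{CT^{3/2}}L\le\frac{Cn}{r^2}.\tag{5}
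$$

For orthogonal projections $A,A'$,
$$
\begin{aligned}
\langle f,(I-AA'A)f\rangle&=\|(I-A)f\|^2+\|(I-A')Af\|^2\\
&\le3\|(I-A)f\|^2+2\|(I-A')f\|^2.
\end{aligned}
$$
For commuting projections, $I-\prod_iP_i\preceq\sum_i(I-P_i)$. Hence $I-\tilde P\preceq(3b/n)(I-P)$. Since inversion reverses the order of positive operators and $3b/n\ge1$,
$$
\big((1+\eta)I-P\big)^{-1}\preceq\frac{3b}n\big((1+\eta)I-\tilde P\big)^{-1}.
$$
Evaluate both quadratic forms at $\mathbf 1\{R_g=R\}$, sum over roots $R$, and expand the resolvents. By (5),
$$
\sum_{t=0}^T\gamma_t\le e\sum_{t\ge0}(1+\eta)^{-t}\gamma_t\le Cb/r^2.
$$
The state after a visit is stationary, and each later update is a visit to $g$ with probability $r/b$, independently of the past. The expected number of later visits with the same root is therefore at most $C/r$. $\square$

**Proof of Lemma A.3.** All entropies are conditional on the scan. The slice at update $t$ is the dyadic interval of some length $2^{-a_t}$ containing the current value. Generate the new value as the left endpoint plus $2^{-a_t}\xi_t$, where the $\xi_t$ are uniform and independent of each other and of $(\Theta,x_0)$. Write $a=(a_t)$ and $\xi=(\xi_t)$.

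*Reduction to the widths.* The old and new values share $a_t$ leading binary digits, plus a geometric number whose entropy is $2$. So $H(a_t\mid x_{\le t})\le2$. Also, $a_t$ is a function of $(\Theta,x_{t-1})$, and $x_{<t}$ is a function of $(x_0,\xi,a_{<t})$. The chain rule gives
$$
\begin{aligned}
I(\Theta;x_1,\dots,x_{T'}\mid x_0)&\ge\sum_tI(a_t;x_t\mid x_{<t})\\
&\ge\sum_tH(a_t\mid x_{<t})-2T'\\
&\ge H(a\mid x_0,\xi)-2T'.
\end{aligned}\tag{6}
$$

*Entropy of the widths.* For a visit at depth $p$, put $m=p\bmod B$. Let $\Lambda(m)=\binom{m+r-1}{r-1}$ for the sweep, and $\Lambda(m)=(m+r-1)/(r-1)$ for the random scan. Define
$$
W=\sum_{\text{final visits}}\log_2\Lambda(m).
$$
We claim that $H(a\mid x_0,\xi)\ge\mathbb EW$.

Condition on $x_0$, $\xi$ and the scan. By Lemma A.1, the partitions retain their prior law. Fix a candidate value $\alpha$ of $a$. It determines a trajectory, and hence for each visit it determines the depth $p$, the initial point $y_g$, and the slice widths along the updated axes. Call the visit *consistent* if the depth-$p$ box containing that point has these side lengths. For any partitions, roots and final visits can be defined from this fixed trajectory. Set
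$$
F_\alpha=\prod_{\text{final visits}}\Lambda(m)\,\mathbf 1\{\text{the visit is consistent}\}.
$$

Reveal the partitions $B$ generations at a time. Once depth $lB$ is revealed, the roots of all visits with depth in $[lB,(l+1)B)$ are known, and so is which of them are final. The final visits have distinct roots, whose axis sequences are independent and not yet revealed. Consistency prescribes all counts of the first $m$ axes under the sweep, and one count under the random scan. It therefore has conditional probability at most $1/\Lambda(m)$.

Thus the product of the factors from this range of depths has conditional mean at most $1$, and it is determined by the partitions to depth $(l+1)B$. Iterating gives $\mathbb EF_\alpha\le1$.

On $\{a=\alpha\}$ every visit is consistent, so $F_\alpha=2^W$. Hence $\mathbb P(a=\alpha)\,\mathbb E[2^W\mid a=\alpha]\le1$. By Jensen's inequality,
$$
-\log_2\mathbb P(a=\alpha)\ge\mathbb E[W\mid a=\alpha].
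$$
Averaging proves the claim.

*The mean of $W$.* Let $\nu=r-1$ for the sweep and $\nu=1$ for the random scan. Then $\Lambda(m)\ge\max\{1,(m/r)^\nu\}$. By Lemma A.1, a visit has $m<B/r$ with probability at most $C/r$. By Lemma A.2, it fails to be final with probability at most $C/r$. For both scans, $\nu$ times the expected number of visits is at least $T'n(r-1)/b\ge T'(1-C/r)$. Therefore
$$
\mathbb EW\ge T'(1-C/r)\log_2(B/r^2)\ge T'\big(\tfrac12\log_2b-C\log\log b\big).
$$
Combining this with (6) completes the proof. $\square$

**Proof of Theorem 3.5.** For bounded $D$, take the uniform distribution on the cube and enlarge $C$. Otherwise, split the $d$ coordinates into consecutive blocks with sizes between $D/2$ and $D+1$. Take the product of independent targets from Appendix A, and let $\Theta$ collect their parameters.

The product has degree at most $D$, and its nonempty slices are intervals with widths in $[2^{-L},1]$. Since $T\ge d^2$ is large,
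$$
\sigma(\pi)\le d\,\varphi(1+T^2)\le d\sqrt T\le T.
$$

Given the scan, the blocks evolve independently, so their mutual informations add. For the random scan, apply Lemma A.3 conditionally on which block each update belongs to. For the sweep, first discard the last incomplete sweep, which is at most a fraction $1/d$ of the run. In both cases,
$$
I(\Theta;x_1,\dots,x_T\mid x_0,\text{scan})\ge T\big(\tfrac12\log_2D-C\log\log D\big).\tag{7}
$$

By Lemma A.1, every evaluation returns either $0$ or a constant that does not depend on $\Theta$. The answers therefore form a binary string $\mathcal A$ of length $Q_T$. Given $x_0$, the scan and the seed, the possible strings are prefix-free and determine the output. The seed is independent of $\Theta$, $x_0$ and the scan. For an exact algorithm, the left side of (7) is consequently at most
$$
H(\mathcal A\mid x_0,\text{scan},\text{seed})\le\mathbb EQ_T,
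$$
where the last step is the source coding inequality. Some value of $\Theta$ has cost at least this average. $\square$

**Proof of Proposition 3.7.** Under $\pi$, the log-coordinates $s_1,s_2$ are independent and uniform on $[0,H]$. Use the unnormalized density $1/(yz)$, so that $-\log u=s_1+s_2+E$ with $E$ an independent standard exponential. Then
$$
e^{s_1}-1\le\lambda_1\le e^{s_1+E}.
$$
The pair $(s_1,-\log u)$ has density at most $H^{-2}$, and $\mathbb P(-\log u>3H)\le e^{-H}$. For any function $w_1$, it follows that
$$
\mathbb P\big(|s_1-\log w_1(u)|\le H/12\big)\le\tfrac12+e^{-H}.
$$
So for large $H$, $|\log(\lambda_1/w_1)|\ge H/24$ with probability at least $1/3$. The second coordinate is symmetric.

Campbell (2026, Section 3) shows that each of the three schemes has stationary cost $\mathbb Ef(\lambda/w)$ for a nonnegative function $f$. In each case $f(z)$ grows at least linearly in $|\log z|$ as $z\to0$ and as $z\to\infty$. This proves the lower bound. The upper bound is Theorem 3.4, with $\bar D=0$ and $\sigma(\pi)\le C\log H$. $\square$

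**Proof of Theorem 4.1.** Fix a scan and a sequence of levels $\mathbf k\in\mathbb Z^T$. Let $\mathbb Q_{\mathbf k}$ be the law of the path $(x_0,u_1,\mathcal G_1,x_1,\dots,x_T)$ when $x_0\sim\pi$ and update $t$ runs shrinkage from the prescribed level $k_t$.

*Shrinkage is symmetric.* Almost surely, the current point is a Lebesgue density point of its slice. The slice then occupies a fraction bounded away from $0$ of every subinterval of the cell that contains the point. Hence shrinkage halts.

Consider a run from $y$ that rejects some points and then accepts $y'$. Its density is the product of the reciprocals of the bracket lengths. Every bracket contains both $y$ and $y'$, so the same rejected points produce the same brackets from $y'$. Thus the law of $(x_{t-1},u_t,\mathcal G_t,x_t)$ is symmetric in the two states. By the Markov property, path reversal maps $\mathbb Q_{\mathbf k}$ to the law with reversed scan and reversed levels.

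*The searches halt.* Under $\mathbb Q_{\mathbf k}$, each of $(x_{t-1},u_t)$ and $(x_t,u_t)$ is stationary and independent of $\mathcal G_t$. As the level tends to $-\infty$, the right endpoint lies in the slice with probability tending to $1$, by the density theorem. As the level tends to $+\infty$, both endpoints lie outside with probability tending to $1$, because the slice has finite measure. So the searches halt almost surely, simultaneously for all integer hints. Since there are only countably many level sequences, induction on $t$ shows that the procedure halts.

*Reversibility.* Let $F_{\mathbf k}$ be the event that, for every $t$, the search from $x_{t-1}$ with hint $k_{t^-}$ returns $k_t$. Let $F'_{\mathbf k}$ be the corresponding event with $x_t$ and $k_{t^+}$. Missing hints are $0$. Given the scan, the law of the path on the event of acceptance is
$$
\sum_{\mathbf k}\mathbb Q_{\mathbf k}\big(\,\cdot\cap F_{\mathbf k}\cap F'_{\mathbf k}\big).
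$$
Reversing the path, the scan and the levels exchanges the two events. After averaging over the scan, the law of $(x_0,x_T)$ on acceptance is therefore symmetric. Rejection adds mass only on the diagonal, which proves part 1.

On an interval slice, the search result almost surely depends on neither the hint nor the starting point, and shrinkage is uniform. So on the event that all $T$ slices are intervals, the states and slice levels have the same subprobability law as under the slice sampler, and the check passes. A union bound gives part 3.

Under Assumption 3.1 this event has probability $1$. By the reversal symmetry, the repeated searches have the same expected total cost as the original ones. This gives part 2. $\square$

## Appendix C: Pseudocode

**Algorithm 1** `Search`: slice finding from a hint

*Input:* slice $S$, point $y$, grid $\mathcal G$, hint $h$. Let $J_k$ be the level-$k$ cell containing $y$, with right endpoint $r_k$.

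1. If $r_h\in S$, run the unbounded search with the test "$r_{h+m}\notin S$", and set $j\gets h+m$.
2. Otherwise, run it with the test "$r_{h-m}\in S$", and set $j\gets h-m+1$.
3. Return the first $k\ge j$ for which both endpoints of $J_k$ are outside $S$.

**Algorithm 2** `CarriedScaleSampling`: $T$ coordinate updates

*Input:* state $x_0$, scan $i_1,\dots,i_T$.

1. Set $h_1,\dots,h_d\gets0$.
2. For $t=1,\dots,T$, with $i=i_t$ and $y$ the $i$th coordinate of $x_{t-1}$:
   - Draw $u_t\sim\operatorname{Unif}(0,\pi(x_{t-1}))$ and a grid $\mathcal G_t$.
   - Set $k_t\gets$ `Search`$(S_i(x_{t-1},u_t),y,\mathcal G_t,h_i)$ and $h_i\gets k_t$.
   - *Slice sampler:* start from the bracket $J_{k_t}$, and draw uniformly from the bracket until a point falls in the slice. After each failure, cut the bracket at the failed point and keep the part containing $y$.
   - *Gibbs sampler:* use the rejection step in the proof of Theorem 3.4, starting from $\delta=2^{k_t}$.
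   - Form $x_t$ by placing the accepted point in coordinate $i$.
3. Return $(x_1,\dots,x_T)$.

**Algorithm 3** `CheckedBlock`: a reversible transition for any target

1. Run Algorithm 2 as a slice sampler, and then reset $h_1,\dots,h_d\gets0$.
2. For $t=T,\dots,1$, with $i=i_t$ and $y$ the $i$th coordinate of $x_t$:
   - If `Search`$(S_i(x_t,u_t),y,\mathcal G_t,h_i)\ne k_t$, return $x_0$.
   - Set $h_i\gets k_t$.
3. Return $x_T$.
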